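\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,braket,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\init}{\mathrm{init}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{\Large On the All-or-Nothing Capacity and the One-Shot Cost of Secure $K$-user Product Computation over a Quantum MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Yao and Jafar showed that $K$ entangled users can securely deliver the AND of their bits to a server with about $(K/2)\log_2K$ qubits per computation, while their converse requires only $K/2$. The logarithmic factor is shown here to be necessary in two settings. Both assume zero error and perfect security, and both allow any finite amount of entanglement. The first requires the scheme to be \emph{all-or-nothing}: the server and any colluding users learn nothing while some other user's transmission is missing. In this setting the capacity of the $K$-user AND is exactly $2/(K\log_2(K+1))$ computations/qubit for every $K\geq2$, and the optimal total download for a product over any finite field is found to within $0.73$ qubits per computation. The second setting drops that requirement and considers a single computation. Over any fixed field its cost is $(1/2+o(1))K\log_2K$ qubits with entanglement and $(1+o(1))K\log_2K$ qubits without it. The capacity with unbounded batches and no all-or-nothing requirement remains open.
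\end{abstract}

\section{Introduction}
In the \emph{private simultaneous quantum messages} (PSQM) model of Kawachi and Nishimura \cite{KN}, $K$ users who share entanglement each send one quantum message to a server. The server must recover a function of their data with zero error and learn nothing more. This is the quantum form of the model of Feige, Kilian and Naor (FKN) \cite{FKN}. Following a two-user protocol of Christensen and Popovski \cite{CP}, Lu, Yao and Jafar \cite{LYJ} studied the product of $K$ elements of $\mathbb{F}_d$ when a batch of instances may be coded together. They bounded the capacity $C$, in computations per $d$-dimensional qudit, by
\begin{align}
\frac{2/K}{\log_d(2K-1)+\log_d(d-1)}\leq C\leq \frac2K. \label{eq:LYJ}
\end{align}
These bounds meet when $K$ is fixed and $d\to\infty$. For a fixed field and many users they differ by a factor of order $\log K$. For the AND ($d=2$), the converse asks for $K/2$ qubits per computation, whereas the scheme uses $(K/2)\log_2p_K$, with $p_K$ the least prime greater than $K$.

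{\it Motivation:} Without security the AND costs at most $K$ qubits, so the main question raised by \eqref{eq:LYJ} is whether security forces the factor $\log K$ (Q1). A finer question is whether the rounding to a prime is needed (Q2).

For classical messages and a single computation, Q1 was recently answered by Ball, Crawford-Kahrl, Podolskii and Prior \cite{BCPP}, who proved that the AND needs $(1-o(1))K\log_2K$ bits. They also report an independent $\omega(K)$ bound of Holmgren and Wu. The proof in \cite{BCPP} fixes the common randomness and lists, for each user, the two messages that it could send. No such list exists when the two messages come from incompatible operations on an entangled state. It is therefore natural to ask if entanglement can evade the bound (Q3).

Earlier quantum converses do not decide these questions. The $(3-o(1))n$ bound of \cite{KN}, for two users with $n$-bit inputs, assumes that there is no entanglement. The bounds of Girish, May, Parham and Yuen \cite{GMPY} concern the size of the shared state rather than the communication. Nishimura \cite{Nishimura} gives a one-shot AND scheme with at most $K\log_2K$ qubits for $K\geq3$, and rules out schemes in which each user holds, unitarily encodes and sends a single qubit.

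{\it Contribution:} Our first result allows batches of any size. We call a scheme \emph{all-or-nothing} if the server, helped by any colluding users, learns nothing about the data as long as it lacks the transmission of at least one user outside the coalition. For products this follows from the standard notion of security against collusion \cite{NIMPC}. It also holds for the FKN scheme and the scheme of \cite{LYJ}, at no extra cost, once each user is given its own additive mask. Theorem \ref{thm:cap} shows that the all-or-nothing capacity of the AND is
\begin{align}
\frac{2}{K\log_2(K+1)}\quad\text{computations/qubit}
\end{align}
for every $K\geq2$. For every field it determines the optimal total download of such schemes to within $0.73$ qubits per computation. This answers Q1 for all-or-nothing schemes. The converse shows that the transmission of a single user must unlock $K$ partial products in succession. The matching scheme uses an additional GHZ state to replace $p_K$ by $K+1$. It answers Q2 in the PSQM model, with or without the all-or-nothing requirement.

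Our second result answers Q3 and needs only ordinary security. Theorem \ref{thm:one} shows that one product over a fixed field costs $(1/2+o(1))K\log_2K$ qubits, however large the shared state is, and $(1+o(1))K\log_2K$ qubits if that state is unentangled. So entanglement asymptotically saves a factor of exactly $2$. The proof follows the two-sided counting plan of \cite{BCPP}, with spaces of operators taking the place of lists of messages. We know of no earlier superlinear bound on the communication for a Boolean function of $K$ bits when entanglement is free.

Table \ref{tab:summary} collects the results for the AND. Its last row is not settled here: we do not determine the capacity when batches are unbounded and the all-or-nothing requirement is absent.

\begin{table}[h]
\caption{Optimal qubits per computation for the secure $K$-user AND}
\label{tab:summary}
\centering
\begin{tabular}{lcc}
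\toprule
Setting & With entanglement & Without entanglement\\
\midrule
All-or-nothing, any batch size & $\frac K2\log(K+1)$ & between $K\log(K+1)$ and $K\log p_K$\\[0.1cm]
Ordinary security, one computation & $(\frac12+o(1))K\log K$ & $(1+o(1))K\log K$\\[0.1cm]
Ordinary security, any batch size & at most $\frac K2\log(K+1)$ & at most $K\log p_K$ \cite{FKN}\\
\bottomrule
\end{tabular}
\end{table}

{\it Notation:} We write $[a:b]$ for the set of integers from $a$ to $b$, which is empty if $a>b$, and $[b]$ for $[1:b]$. A set used as a subscript collects the corresponding variables or systems. Entropies and unmarked logarithms are in base $2$. The indicator $1(w)$ of $w\neq0$ is applied to vectors componentwise. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$.

\section{Problem Statement}\label{sec:problem}
There are $K\geq2$ users and one server. For a batch size $L$, User $k$ holds $W_k\in\mathbb{F}_d^L$, and the server wants the componentwise product $F=W_1W_2\cdots W_K$. As in \cite{LYJ}, this problem is called QSK-Prod, and QSK-AND when $d=2$.

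A scheme is a tuple $(L,\rho_\init,\delta_{[K]},\Phi_{[K]},\{M_y\})$. The initial state $\rho_\init$ is a state on $\cA_1\otimes\cdots\otimes\cA_K$ that is independent of the data. User $k$ holds the \emph{share} $\cA_k$, which includes any classical randomness given to that user. Shares may have any finite dimension and are not charged. When $W_k=w$, User $k$ applies a quantum channel $\Phi_k^w$ from $\cA_k$ to a $\delta_k$-dimensional system $\cQ_k$ and sends $\cQ_k$. The server receives
\begin{align}
\rho(w_1,\ldots,w_K)=(\Phi_1^{w_1}\otimes\cdots\otimes\Phi_K^{w_K})(\rho_\init)
\end{align}
on $\cQ=\cQ_1\otimes\cdots\otimes\cQ_K$, of dimension $\delta=\delta_1\cdots\delta_K$, and measures the POVM $\{M_y\}$. Every scheme must meet two conditions.

\noindent{\bf Correctness:} For all data, the measurement returns $F$ with probability $1$.

\noindent{\bf Security:} The state $\rho(w_1,\ldots,w_K)$ depends only on the product $w_1\cdots w_K$.

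The scheme downloads $\log\delta$ qubits, and its rate is $L/\log_d\delta$ computations/qudit. It is \emph{unentangled} if $\rho_\init$ is a mixture of product states.

This is the PSQM model of \cite{KN,Nishimura}. The formulation in \cite{LYJ} is narrower, because there the users encode unitarily and send their entire quantum systems. Placing a copy of the common randomness in each share turns any scheme of \cite{LYJ} into one of the present kind, so our converses apply to that formulation as well. Our achievable schemes also use local measurements.

For $T\in[0:K-2]$, consider the following further condition.

\noindent{\bf $T$-all-or-nothing:} For all disjoint $\cT,\cS\subset[K]$ with $|\cT|\leq T$ and $\cT\cup\cS\neq[K]$, the state of $\cA_\cT\cQ_\cS$ does not depend on the data.

Here the users in $\cT$ hand their shares to the server, the users in $\cS$ transmit as usual, and at least one user is not heard. The condition holds trivially for a coalition of $K-1$ users, so $T=K-2$ covers all coalitions. In that case we simply say \emph{all-or-nothing}, borrowing the term from \cite{Rivest}. Let $C_T$ be the supremum of the rates of correct, secure, $T$-all-or-nothing schemes.

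The standard requirement against a coalition $\cT$ \cite{NIMPC} is that its shares and all the other transmissions reveal only $\prod_{k\notin\cT}W_k$. This implies the condition above for $\cT$. Indeed, the state of $\cA_\cT\cQ_\cS$ is unchanged if the data of an unheard user is replaced by $\mathbf 0$, and then $\prod_{k\notin\cT}W_k=\mathbf 0$ whatever $W_\cS$ is. Taking $\cT=\emptyset$ shows that every secure scheme is $0$-all-or-nothing. Thus $C_0$ is the capacity under ordinary security.

\section{Results}

\subsection{Pre-requisites: Sums over a quantum MAC, and conditional entropy}\label{sec:pre}
Let $m\geq2$. In the $2$-sum protocol of Song and Hayashi \cite{SH}, two users share a Bell pair and each holds an element of $\mathbb{Z}_m^2$. Each sends one $m$-dimensional qudit, and the server obtains the sum of the two elements with zero error. Using this protocol, \cite[Theorem 1]{LYJ} computes $K$-user sums over $\mathbb{Z}_m$ with zero error at a cost of $(K/2)\log m$ qubits per sum, for every $K\geq 2$. A batch of four sums is enough to attain this cost.

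We also use three standard properties of the conditional von Neumann entropy $H(\cQ\mid\cB)$ of a bipartite state \cite{Wilde}.
\begin{itemize}
\item[(E1)] $-\log\dim\cQ\leq H(\cQ\mid\cB)\leq\log\dim\cQ$.
\item[(E2)] Applying a channel to $\cB$ cannot decrease $H(\cQ\mid\cB)$.
\item[(E3)] $H(\cQ\mid\cB)\geq0$ if the state is separable, and in particular if $\cQ$ is classical.
\end{itemize}

\subsection{Linearizing the AND without a prime}\label{sec:lin}
The FKN scheme multiplies the number of zero inputs by a random non-zero element of $\mathbb{F}_{p_K}$. The result is uniform over the non-zero elements because $p_K$ is prime. With entanglement, the same distribution can be produced in any abelian group with more than $K$ elements. Accumulating phases on a GHZ state and measuring in the Fourier basis is a known technique, see \cite{BDHT}. Here the phases are scrambled by a random bijection.

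\begin{lemma}\label{lem:lin}
Let $G$ be an abelian group of order $n\geq K+1$, and let User $k$ hold a bit $X_k$. Using a shared state and no communication, the users can produce $A_1,\ldots,A_K\in G$ whose sum is $0$ if all $X_k$ are $0$, and is uniform over $G\setminus\{0\}$ otherwise.
\end{lemma}
{\it Proof:} Let $\widehat G$ be the set of the $n$ characters of $G$, and let $\omega=e^{2\pi i/n}$. The users share a uniformly random bijection $\sigma\colon\widehat G\to\mathbb{Z}_n$ and the GHZ state $n^{-1/2}\sum_{\chi\in\widehat G}\ket{\chi}^{\otimes K}$. User $k$ applies $\ket\chi\mapsto\omega^{X_k\sigma(\chi)}\ket\chi$ to its qudit. It then measures in the orthonormal basis $\{n^{-1/2}\sum_\chi\chi(a)\ket\chi\}_{a\in G}$ and calls the outcome $A_k$.

Let $s=X_1+\cdots+X_K\in[0:K]$. Given $\sigma$, each of the $n^{K-1}$ outcome tuples with sum $a$ has amplitude $n^{-(K+1)/2}\sum_\chi\omega^{s\sigma(\chi)}\overline{\chi(a)}$. Hence
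\begin{align}
\Pr\Big(\sum_kA_k=a\Big)=\frac1{n^2}\sum_{\chi,\chi'}\mathbb{E}\big[\omega^{s(\sigma(\chi)-\sigma(\chi'))}\big]\,\overline{\chi(a)}\chi'(a).\label{eq:prob}
\end{align}
Put $c(a)=|\sum_\chi\chi(a)|^2$, which is $n^2$ for $a=0$ and $0$ otherwise. If $s=0$ then \eqref{eq:prob} equals $c(a)/n^2$, as required.

If $1\leq s\leq K$ then $\omega^s\neq1$, so $\sum_{t\in\mathbb{Z}_n}\omega^{st}=0$. For $\chi\neq\chi'$ the difference $\sigma(\chi)-\sigma(\chi')$ is uniform over $\mathbb{Z}_n\setminus\{0\}$, so the expectation in \eqref{eq:prob} is $-1/(n-1)$. Therefore \eqref{eq:prob} equals
\begin{align}
\frac1{n^2}\Big(n-\frac{c(a)-n}{n-1}\Big),
\end{align}
which is $0$ for $a=0$ and $1/(n-1)$ for $a\neq0$. $\hfill\blacksquare$

For example, three users may take $G=\mathbb{Z}_4$. This will give a cost of $3$ qubits per AND, against $(3/2)\log5\approx3.48$ in \cite{LYJ}.

\subsection{All-or-nothing capacity of QSK-Prod}\label{sec:cap}

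\begin{theorem}\label{thm:cap}
For every $K\geq2$, every prime power $d$ and every $T\in[0:K-2]$,
\begin{align}
\frac{2/K}{\log_d\big((K+1)(d-1)\big)}\leq C_T\leq\frac{2/K}{\log_d\big((T+2)(d-1)+1\big)}.\label{eq:main}
\end{align}
In particular, the all-or-nothing capacity of QSK-AND is
\begin{align}
C_{K-2}=\frac{2}{K\log_2(K+1)}.
\end{align}
For $T=K-2$ and any $d$, the total downloads given by the two sides of \eqref{eq:main} differ by less than $0.73$ qubits per computation.
\end{theorem}
{\it Proof:} The two sides of \eqref{eq:main} coincide when $d=2$ and $T=K-2$. For general $d$ and $T=K-2$, the downloads differ by
\begin{align}
\frac K2\log\frac{(K+1)(d-1)}{K(d-1)+1}<\frac K2\log\Big(1+\frac1K\Big)<\frac{\log e}{2}<0.73.
\end{align}
So it remains to prove \eqref{eq:main}.

\subsubsection{Achievability}\label{sec:ach}
It suffices to treat $T=K-2$. We keep the two-phase design of \cite{LYJ} and its second phase, and replace the first phase by Lemma \ref{lem:lin}. The description is for one instance, and different instances use independent resources.

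\noindent{\bf Phase I:} Apply Lemma \ref{lem:lin} with $G=\mathbb{Z}_{K+1}$ and $X_k=1-1(W_k)$, so that User $k$ obtains $A_k\in G$.

\noindent{\bf Phase II:} Fix a group isomorphism $\phi\colon\mathbb{F}_d^\times\to\mathbb{Z}_{d-1}$. User $k$ sets $B_k=\phi(W_k)$ if $W_k\neq0$, and otherwise draws $B_k$ privately and uniformly from $\mathbb{Z}_{d-1}$. This phase is empty when $d=2$.

\noindent{\bf Transmission:} Let $Z_1,\ldots,Z_K\in G\times\mathbb{Z}_{d-1}$ be uniform subject to $\sum_kZ_k=0$ and independent of everything else. Only User $k$ is given $Z_k$. It forms
\begin{align}
V_k=(A_k,B_k)+Z_k.
\end{align}
The users deliver $V=\sum_kV_k$ to the server by the sum scheme of Section \ref{sec:pre}, run on each of the two components with fresh resources.

\noindent{\bf Correctness:} If $F\neq0$ then $V=(0,\phi(F))$. If $F=0$ then $V$ is uniform over $(G\setminus\{0\})\times\mathbb{Z}_{d-1}$, by Lemma \ref{lem:lin} and because at least one $B_k$ is an independent uniform variable. Thus $V$ determines $F$.

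\noindent{\bf Security:} Because of the masks, $(V_1,\ldots,V_K)$ is uniform among the tuples with sum $V$. Its distribution therefore depends only on $F$. The received state is the output of a fixed channel applied to this tuple, so it too depends only on $F$.

\noindent{\bf All-or-nothing:} Let $\cT,\cS$ be disjoint with $\cT\cup\cS\neq[K]$. Then the masks $Z_{\cT\cup\cS}$ are independent and uniform. Hence $V_\cS$ is uniform and is independent of the system consisting of $\sigma$, $Z_\cT$ and the GHZ qudits of $\cT$. The state of that system does not depend on the data, since the users in $\cS$ act only on their own shares. Finally, $\cQ_\cS$ and the rest of $\cA_\cT$ are generated from $V_\cS$ and the fresh resources of the sum scheme. So the state of $\cA_\cT\cQ_\cS$ does not depend on the data.

\noindent{\bf Rate:} The two sums cost $(K/2)\log(K+1)+(K/2)\log(d-1)$ qubits per instance, which gives the left side of \eqref{eq:main}.

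\subsubsection{Converse}\label{sec:conv}
Consider a correct $T$-all-or-nothing scheme, and put $n=T+2\leq K$. We show that
\begin{align}
2\log\delta_k\geq L\log\big(n(d-1)+1\big)\quad\text{for every }k\in[K].\label{eq:peruser}
\end{align}
Summing over $k$ then gives the right side of \eqref{eq:main}. By relabeling the users, it suffices to treat $k=K$.

\noindent{\bf Data:} Let $\mathcal P\subset\mathbb{F}_d^n$ consist of the sequences $(0,\ldots,0,w,\ldots,w)$ with $w\neq0$ and any number of leading zeros from $0$ to $n$. Then $|\mathcal P|=n(d-1)+1$. Independently for each $\ell\in[L]$, draw $(P_1(\ell),\ldots,P_n(\ell))$ uniformly from $\mathcal P$. This defines vectors $P_1,\ldots,P_n\in\mathbb{F}_d^L$. Assign the data as
\begin{align}
W_k=\begin{cases}1(P_k),&k\in[n-1],\\ \mathbf 1,&k\in[n:K-1],\\ P_n,&k=K.\end{cases}\label{eq:data}
\end{align}
The $P_j$ are then the partial products of the data:
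\begin{align}
W_jW_{j+1}\cdots W_K=P_j,\qquad j\in[n].\label{eq:partial}
\end{align}
To check this, first suppose that $P_j(\ell)=0$. Then $W_j(\ell)=0$ if $j<n$, and $W_K(\ell)=0$ if $j=n$. If instead $P_j(\ell)=w\neq0$, then $W_k(\ell)=1$ for all $k\in[j:K-1]$ and $W_K(\ell)=w$.

\noindent{\bf Experiments:} For $j\in[n]$, let Experiment $j$ be the one in which Users $j,\ldots,K$ have encoded the data \eqref{eq:data}, while Users $1,\ldots,j-1$ have left their shares untouched. Apart from $\cQ_K$, the systems present are
\begin{align}
\cB_j=\cA_{[j-1]}\cQ_{[j:K-1]}.
\end{align}
Every entropy involving $\cB_j$ is evaluated in Experiment $j$. We need three facts.

First, the state of $\cB_j$ is independent of $P_{[n]}$. For $j\leq n-1$ this is the all-or-nothing condition with $\cT=[j-1]$ and $\cS=[j:K-1]$, since $j-1\leq T$. For $j=n$ it holds because Users $n,\ldots,K-1$ have constant data. Hence
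\begin{align}
H(P_j\mid\cB_j,P_{[j-1]})=H(P_j\mid P_{[j-1]}).\label{eq:nothing}
\end{align}

Second, $P_j$ can be recovered from $\cB_j\cQ_K$. Apply $\Phi_k^{\mathbf 1}$ to $\cA_k$ for each $k<j$. This produces $\rho(\mathbf 1,\ldots,\mathbf 1,W_j,\ldots,W_K)$, on which the server's measurement returns $P_j$ by \eqref{eq:partial}. Hence
\begin{align}
H(P_j\mid\cQ_K,\cB_j,P_{[j-1]})=0.\label{eq:all}
\end{align}

Third, for $j<n$ the data $W_j$ is a function of $P_j$. Experiment $j$ is therefore obtained from Experiment $j+1$ by reading $P_j$ and applying $\Phi_j^{1(P_j)}$ to $\cA_j$. This is a channel from $(\cB_{j+1},P_{[j]})$ to $(\cB_j,P_{[j]})$. By (E2),
\begin{align}
H(\cQ_K\mid\cB_j,P_{[j]})\geq H(\cQ_K\mid\cB_{j+1},P_{[j]}).\label{eq:dp}
\end{align}

\noindent{\bf Chain:} Combining these facts,
\begin{align}
L\log|\mathcal P|&=\sum_{j=1}^nH(P_j\mid P_{[j-1]})\notag\\
&=\sum_{j=1}^nI(P_j;\cQ_K\mid\cB_j,P_{[j-1]})\label{eq:s1}\\
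&=\sum_{j=1}^n\Big(H(\cQ_K\mid\cB_j,P_{[j-1]})-H(\cQ_K\mid\cB_j,P_{[j]})\Big)\notag\\
&\leq H(\cQ_K\mid\cB_1)-H(\cQ_K\mid\cB_n,P_{[n]})\label{eq:s2}\\
&\leq2\log\delta_K.\label{eq:s3}
\end{align}
Step \eqref{eq:s1} subtracts \eqref{eq:all} from \eqref{eq:nothing}. In Step \eqref{eq:s2} the sum telescopes after \eqref{eq:dp} is applied to the terms with $j<n$. Step \eqref{eq:s3} is (E1). This proves \eqref{eq:peruser}. $\hfill\blacksquare$

\begin{remark}\label{rem:classical}
If the scheme is unentangled, or if its transmissions are classical, then the subtracted entropy in \eqref{eq:s2} is non-negative by (E3), and the upper bound in \eqref{eq:main} is halved. An all-or-nothing scheme of either kind needs at least $K\log(K+1)$ qubits per AND. When $K+1$ is prime, the FKN scheme with individually held masks meets this bound.
\end{remark}

\begin{remark}\label{rem:linear}
Linearization is proposed in \cite{LYJ} as a general route to secure computation. Suppose that the users, by any local measurements of any shared state, produce elements of a finite abelian group $G$ whose sum determines $L$ products with zero error. Adding zero-sum masks and sending the results classically gives a correct all-or-nothing scheme with $\delta_k=|G|$. The converse above uses no other security condition, so as in Remark \ref{rem:classical} we get $|G|\geq(K(d-1)+1)^L$. Thus no embedding of a batch of ANDs into a single sum, however non-linear the encoders, uses a smaller group than $\mathbb{Z}_{K+1}^L$.
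\end{remark}

\subsection{One-shot cost of QSK-Prod}\label{sec:one}
We now drop the all-or-nothing requirement.

\begin{theorem}\label{thm:one}
Let $K\geq3$. Every correct and secure QSK-Prod scheme, for any $d$ and $L$, has total download
\begin{align}
\log\delta>\frac K2\log\frac{K}{\ln K}.\label{eq:onelb}
\end{align}
If the scheme is unentangled, then
\begin{align}
\log\delta>K\log\frac{K}{2\ln K}.\label{eq:onesep}
\end{align}
There is a correct and secure scheme with $L=1$ and
\begin{align}
\log\delta\leq(K+1)\log\big(\sqrt K+1\big)+K\log(d-1).\label{eq:oneub}
\end{align}
In particular, for fixed $d$ and $L=1$, the least download as $K\to\infty$ is $(1/2+o(1))K\log K$ qubits with entanglement and $(1+o(1))K\log K$ qubits without it.
\end{theorem}
{\it Proof:} We give the schemes first.

\subsubsection{Achievability}
Let $m=\lfloor\sqrt K\rfloor+1$, so that $m^2\geq K+1$. Form $V_1,\ldots,V_K$ as in Section \ref{sec:ach}, now with $G=\mathbb{Z}_m^2$. Pair up the users, and let each pair deliver the sum of its $G$-components by one use of the $2$-sum protocol. If $K$ is odd, the remaining user sends its $G$-component directly. Every user sends its $\mathbb{Z}_{d-1}$-component directly. Correctness and security follow as before, and the download is $2\lceil K/2\rceil\log m+K\log(d-1)$. This proves \eqref{eq:oneub}. Without entanglement, the classical scheme of \cite[Remark 2]{LYJ} has $L=1$ and uses at most $K\log(2K-1)+K\log(d-1)$ bits.

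\subsubsection{Converse}
Restrict the data to $W_k=x_k\mathbf 1$ with $x\in\{0,1\}^K$, and write $\rho(x)$ for the received state. By security, $\rho(x)$ is one and the same state $\rho_0$ for all $x\neq\mathbf 1$. Let $\rho_1$ be the state for $x=\mathbf 1$. By correctness, $\rho_0$ and $\rho_1$ have orthogonal supports. Let $r_0,r_1$ be their ranks, and let $\Pi$ be the projector onto the support of $\rho_1$. We will show that
\begin{align}
\frac{1}{\min_k\delta_k^2}\leq\frac{r_1}{r_0+r_1}\leq\prod_{k=1}^K\Big(1-\frac1{\delta_k^2}\Big).\label{eq:sandwich}
\end{align}
The classical counterpart in \cite{BCPP} has numbers of transcripts in place of ranks, and alphabet sizes in place of $\delta_k^2$.

\noindent{\bf Left inequality:} Fix $k$. Starting from $x=\mathbf 1$, User $k$ alone can change the received state from $\rho_1$ to $\rho_0$. Hence $\tr_{\cQ_k}\rho_0=\tr_{\cQ_k}\rho_1$. Call this common marginal $\tau$. The support of $I_{\cQ_k}\otimes\tau$ contains the supports of both $\rho_0$ and $\rho_1$, so its rank is at least $r_0+r_1$. On the other hand, if $E_1,\ldots,E_{\delta_k^2}$ are the matrix units $\ket a\!\bra b$ of $\cQ_k$, then
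\begin{align}
I_{\cQ_k}\otimes\tau=\sum_iE_i\rho_1E_i^\dagger,
\end{align}
which has rank at most $\delta_k^2r_1$.

\noindent{\bf Right inequality:} Let $\ket\psi$ purify $\rho_\init$ by means of a reference system. For $b\in\{0,1\}$, let $J_{k,b}\colon\cA_k\to\cQ_k\otimes\cE_k$ be an isometric extension of $\Phi_k^{b\mathbf 1}$, with the same finite-dimensional $\cE_k$ for both values of $b$. Choose unitaries $U_{k,b}$ on $\cQ_k\otimes\cE_k$ such that $J_{k,b}=U_{k,b}J_{k,1}$. Put $\ket\Psi=(\bigotimes_kJ_{k,1})\ket\psi$ and $U_x=\bigotimes_kU_{k,x_k}$. Then $U_x\ket\Psi$ purifies $\rho(x)$.

Let $\cL$ be the $\delta^2$-dimensional space of all operators on $\cQ$. Let $\cI_k\subset\cL$ be the subspace of operators of the form $I_{\cQ_k}\otimes O'$. For each $x$, define a linear map on $\cL$ by
\begin{align}
\Lambda_x(O)=U_x^\dagger\,O\,U_x\ket\Psi.
\end{align}
These maps have three properties.
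\begin{itemize}
\item[(P1)] $\Lambda_x(O)=0$ if and only if $O\rho(x)=0$, because $\|\Lambda_x(O)\|^2=\tr(O\rho(x)O^\dagger)$.
\item[(P2)] If $O\in\cI_k$ then $\Lambda_x(O)$ does not depend on $x_k$, because $O$ commutes with $U_{k,x_k}$.
\item[(P3)] If $E$ acts only on $\cQ_k$ then $\Lambda_x(EO)=U_{k,x_k}^\dagger EU_{k,x_k}\,\Lambda_x(O)$.
\end{itemize}
For $j\in[0:K]$, let $\cN_j$ be the subspace of all $O\in\cL$ such that
\begin{align}
\sum_{x_1,\ldots,x_j\in\{0,1\}}(-1)^{x_1+\cdots+x_j}\Lambda_x(O)=0\quad\text{for all }x_{j+1},\ldots,x_K,\label{eq:Nj}
\end{align}
and let $n_j=\dim(\cL/\cN_j)$.

By (P1), $\cN_0$ consists of the operators that vanish on the supports of both $\rho_0$ and $\rho_1$. Therefore
\begin{align}
n_0=\delta(r_0+r_1).\label{eq:n0}
\end{align}

Next, the operators with $O=O\Pi$ form a space of dimension $\delta r_1$. Each of them has $O\rho_0=0$, so for $j=K$ the sum in \eqref{eq:Nj} reduces to $\pm\Lambda_{\mathbf 1}(O)$. By (P1) this vanishes only if $O\Pi=0$, that is, only if $O=0$. So this space meets $\cN_K$ trivially, and
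\begin{align}
n_K\geq\delta r_1.\label{eq:nK}
\end{align}

Now fix $j\in[K]$. Each sum defining $\cN_j$ is a difference of two sums defining $\cN_{j-1}$, so $\cN_{j-1}\subset\cN_j$. By (P2), the terms of \eqref{eq:Nj} cancel in pairs for $O\in\cI_j$, so $\cI_j\subset\cN_j$. Writing $\overline{\cI}_j$ for the image of $\cI_j$ in $\cL/\cN_{j-1}$, we obtain
\begin{align}
n_j\leq n_{j-1}-\dim\overline{\cI}_j.\label{eq:drop}
\end{align}
The bit $x_j$ is constant within each sum defining $\cN_{j-1}$. By (P3), left multiplication by any operator on $\cQ_j$ therefore maps $\cN_{j-1}$ into itself, and so induces a linear map on $\cL/\cN_{j-1}$. Since $\cL=\sum_iE_i\cI_j$, where $E_i$ runs over the $\delta_j^2$ matrix units of $\cQ_j$, the quotient $\cL/\cN_{j-1}$ is spanned by $\delta_j^2$ linear images of $\overline{\cI}_j$. Thus $\dim\overline{\cI}_j\geq n_{j-1}/\delta_j^2$, and \eqref{eq:drop} gives
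\begin{align}
n_j\leq(1-\delta_j^{-2})\,n_{j-1}.
\end{align}
Applying this for $j=1,\ldots,K$ and using \eqref{eq:n0} and \eqref{eq:nK} completes the proof of \eqref{eq:sandwich}.

\noindent{\bf Download:} Let $g=\delta^{1/K}$ be the geometric mean of the $\delta_k$. Then $\min_k\delta_k\leq g$, and $\sum_k\delta_k^{-2}\geq K/g^2$ by the AM--GM inequality. With $1-t\leq e^{-t}$, \eqref{eq:sandwich} gives $g^{-2}\leq e^{-K/g^2}$, that is, $g^2\ln g^2\geq K$. If $g^2\leq K/\ln K$, then $g^2<K$ because $K\geq3$, and hence $g^2\ln g^2<K$. This contradiction proves \eqref{eq:onelb}.

\subsubsection{Converse without entanglement}
Here the argument of \cite{BCPP} can be adapted directly. Write $\rho_\init$ as a finite mixture of product states. For each term, decompose each user's two possible transmissions into pure states, and draw the indices of these $2K$ decompositions independently. Collecting all the choices in a variable $z$ gives
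\begin{align}
\rho(x)=\sum_zp_z\,u_{x,z}u_{x,z}^\dagger,\qquad u_{x,z}=\bigotimes_ku_{k,x_k,z},
\end{align}
where $u_{k,b,z}\in\cQ_k$ are unit vectors and the finitely many weights $p_z>0$ do not depend on $x$. For each $x$, the vectors $u_{x,z}$ span the support of $\rho(x)$.

Let $\cV_0$ be the support of $\rho_0+\rho_1$. For $k=1,\ldots,K$ in turn, we choose a linear functional $f_k$ on $\cQ_k$ and put $\cV_k=\{v\in\cV_{k-1}:(f_k\otimes I)v=0\}$. As $f$ runs over the $\delta_k$ coordinate functionals of $\cQ_k$, the maps $f\otimes I$ have no common non-zero kernel vector. So one of them has rank at least $(\dim\cV_{k-1})/\delta_k$ on $\cV_{k-1}$. A sufficiently small perturbation cannot lower the rank. We may therefore choose $f_k$ with this rank bound and with $f_k(u_{k,0,z})\neq0$ for all $z$. Then
\begin{align}
\dim\cV_K\leq(r_0+r_1)\prod_k(1-1/\delta_k).
\end{align}
For each $z$, the vector
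\begin{align}
v_z=\bigotimes_{k=1}^K\Big(u_{k,1,z}-\frac{f_k(u_{k,1,z})}{f_k(u_{k,0,z})}\,u_{k,0,z}\Big)
\end{align}
is a linear combination of the $u_{x,z}$ and is annihilated by every $f_k\otimes I$. Hence $v_z\in\cV_K$. Also $\Pi v_z=u_{\mathbf 1,z}$, and these vectors span the support of $\rho_1$, so $\dim\cV_K\geq r_1$.

Together with the left inequality of \eqref{eq:sandwich}, this gives $g^{-2}\leq\prod_k(1-1/\delta_k)\leq e^{-K/g}$, that is, $2g\ln g\geq K$. If $g\leq K/(2\ln K)$, then $g<K$ and $2g\ln g<K$. This contradiction proves \eqref{eq:onesep}. $\hfill\blacksquare$

\begin{remark}
The proof of \eqref{eq:sandwich} is unaffected by additional users whose data is fixed. Their transmissions are simply kept as part of $\cQ$. So whenever a function restricts to the AND of $n\geq3$ users' bits, those users must send more than $(n/2)\log(n/\ln n)$ qubits in any correct and secure scheme. For example, the majority of $K$ bits restricts to an AND on each of two disjoint sets of $\lfloor K/2\rfloor$ users. One secure computation of it therefore needs $(1/2-o(1))K\log K$ qubits.
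\end{remark}

\section{Conclusion}
Entanglement cannot remove the factor $\log K$ from the cost of a secure AND, either for all-or-nothing schemes with any batch size or for a single computation under ordinary security. In the first setting the optimal cost is exactly $(K/2)\log_2(K+1)$ qubits per computation. Two questions are left. For $d>2$, Theorem \ref{thm:cap} leaves a gap of less than one qubit per computation in the all-or-nothing setting. More importantly, the order of growth of $1/C_0$ in $K$ is still unknown. The two theorems limit where an improvement could come from. A family of AND schemes using $o(K\log K)$ qubits per computation would need batch sizes that tend to infinity, and for every fixed $\epsilon>0$ and all large $K$ it would have to violate the all-or-nothing condition for some coalition of at most $K^\epsilon$ users.

\end{document}
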